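\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\gep}{\varepsilon}
\newcommand{\T}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Regular solutions of the Aronsson equation and Lyapunov functions for H\"ormander systems with symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Aronsson equation (AE) for smooth H\"ormander vector fields of arbitrary step that have symmetries in the missing directions. This class contains all Carnot groups. We prove that the viscosity solution equal to $0$ on a target and to $1$ on an outer boundary has a locally H\"older continuous horizontal gradient, provided the two boundaries are $C^2$ and satisfy a second order attainability condition. In step two the condition always holds. The solution gives a feedback that is continuous outside the singular set, and from every point outside that set some closed loop trajectory reaches the target in finite time. An example for the Martinet system shows that the second order condition cannot be dropped. In every step, however, each solution is a locally uniform limit of regular ones. With more than two controls our proofs use the Euclidean $C^{1,\alpha}$ estimate of a recent preprint by OpenAI.
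\end{abstract}

\noindent\emph{2020 Mathematics Subject Classification:} Primary 35B65; Secondary 35J94, 35H20, 35D40, 93B05.

\section{Introduction}

This paper is about the existence of the Lyapunov functions that Soravia \cite{so1} proposed to obtain from the Aronsson equation. Consider the symmetric control system
\begin{equation}\label{sys}
\dot x_t=\sigma(x_t)a_t,\qquad x_t\in\R^n,\quad a_t\in\R^m,\quad |a_t|\le1,
\end{equation}
where the columns $X_1,\dots,X_m$ of $\sigma$ are smooth and satisfy the H\"ormander condition. Its Hamiltonian, evaluated on a function $U$, is the length of the horizontal gradient $XU=(X_1U,\dots,X_mU)$. The Aronsson equation for the squared Hamiltonian is
\begin{equation}\tag{AE}
-\Delta_\infty U:=-\sum_{i,j=1}^mX_iU\,X_jU\,X_iX_jU=0 .
\end{equation}
If $U$ is a classical solution, then $|XU|$ is constant along the closed loop system
\begin{equation}\label{loop}
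\dot x_t=-\sigma(x_t)\frac{XU(x_t)}{|XU(x_t)|},
\end{equation}
which is defined outside the singular set $\HH=\{XU=0\}$. Hence $U$ decreases at a constant rate, and this forces the trajectory into the target in finite time.

In \cite{so1} this argument is extended to a class of $C^1$ supersolutions. Their existence is a hypothesis there, verified by an explicit formula for Heisenberg and Grushin vector fields. For a general system there is a natural candidate. Given a nonempty compact target $\T$ in a bounded open set $\Omega$, we call \emph{potential} of $(\T,\Omega)$ the viscosity solution of (AE) in $\Omega\setminus\T$ that equals $0$ on $\partial\T$ and $1$ on $\partial\Omega$. The question is whether its horizontal gradient is continuous, so that (\ref{loop}) makes sense.

We address this question for systems that have symmetries in the missing directions, see (H1) in Section 4. These include all Carnot groups and the Grushin and Martinet systems. Our main result, Theorem \ref{main}, states that $XU$ is locally H\"older continuous whenever $\Omega\setminus\T$ has a $C^2$ boundary satisfying the second order condition (H2). Characteristic boundary points and abnormal trajectories are allowed, the step is arbitrary, and the regularity holds across $\HH$. In step two (H2) is automatic, so the result applies to every $C^2$ ring in every Carnot group of step two. From each point outside $\HH$ some trajectory of (\ref{loop}) then reaches the target, within the time predicted in \cite{so1}. For strictly starshaped rings in these groups we also show that $\HH$ is nowhere dense.

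The geometry of the boundary does affect the regularity in the interior. We exhibit a ring with $C^\infty$ boundary for the Martinet system, where (H2) fails and the feedback takes opposite values arbitrarily close to an interior point. On the other hand such singularities are unstable. Under (H1) alone every solution is a locally uniform limit of regular ones, so any compact target with $\Omega\setminus\T$ connected acquires a regular potential after an arbitrarily small change of $\T$ and $\Omega$.

The proof turns on the exponent $1/2$. At scale $r$ the system differs from one with constant coefficients by displacements of size $r^2$. A function that is H\"older continuous with Euclidean exponent larger than $1/2$ does not feel them to first order, so it inherits the regularity of Euclidean infinity harmonic functions of $m$ variables. Second order attainability gives exactly the exponent $1/2$ at the boundary. We show that solutions of (AE) do strictly better, because a trajectory that ends near a characteristic point can always be shortened by a fixed fraction. The symmetries carry this gain to the interior.

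The results have some limits. Only the horizontal derivatives are shown to be continuous. We obtain the forward half of the monotonicity that defines the $C^1$ supersolutions of \cite{so1}, which is the half used for controllability. We do not prove interior regularity for arbitrary boundary data, nor remove (H1), and a point target is covered only after an enlargement.

The Euclidean theory of (AE) in the viscosity framework starts with Jensen \cite{je} and Crandall, Evans and Gariepy \cite{ceg}. In the plane, solutions are $C^1$ by Savin \cite{sa} and $C^{1,\alpha}$ by Evans and Savin \cite{esa}; see Xu \cite{xu} for the exponent $1/3$. In higher dimensions Evans and Smart \cite{esm} proved everywhere differentiability, and the $C^{1,\alpha}$ estimate appears in the preprint \cite{oa}, on which we rely when $m\ge3$. For vector fields, the derivation of the equation and the uniqueness of its solutions were studied by Bieske \cite{bi}, Bieske and Capogna \cite{bc} and Wang \cite{wa}. We know of no earlier continuity result for the horizontal gradient that allows arbitrary step and abnormal directions. On the control side, conditions like (H2) are used for small time attainability in \cite{so2}. Albano, Cannarsa and Scarinci \cite{acs} relate the loss of Lipschitz continuity of the minimum time function to optimal trajectories that end at characteristic points. Our Lemma \ref{short} excludes such trajectories quantitatively, in the spirit of the Goh condition.

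Section 2 contains comparison and existence results. In Section 3 we prove the regularity criterion and the monotonicity of the Hamiltonian. These two sections use no symmetry. Section 4 contains the boundary estimate and the main theorems, and Section 5 the examples.

\section{The control distance and viscosity solutions of (AE)}

Let $d(x,y)$ be the least time needed by (\ref{sys}) to go from $x$ to $y$, and let $B_r(x)=\{y:d(x,y)\le r\}$. We assume throughout that these balls are compact. This holds when $\sigma$ is globally Lipschitz, and in all our examples. Then $d$ induces the Euclidean topology, any two points are joined by a minimizing trajectory, and $|x-y|\le Cd(x,y)$ on bounded sets. Unless $d$ is mentioned, Lipschitz and H\"older continuity refer to the Euclidean distance. We write
$$u^r(x)=\max_{B_r(x)}u,\qquad u_r(x)=\min_{B_r(x)}u .$$

A continuous function $u$ is a \emph{subsolution} of (AE) if $\Delta_\infty\varphi(x)\ge0$ whenever $\varphi\in C^2$ and $u-\varphi$ has a local maximum at $x$. It is a \emph{supersolution} if $-u$ is a subsolution, and a \emph{solution} if it is both. We start with comparison with cones, which in the Euclidean case is due to \cite{ceg}.

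\begin{lem}\label{cones}
Let $V$ be open and bounded, $y\notin V$, $b\ge0$, and let $u\in C(\overline V)$ be a subsolution in $V$. If $u\le c+b\,d(y,\cdot)$ on $\partial V$, then the same holds in $V$.
\end{lem}
\begin{proof}
Suppose not, and put $\psi(t)=(b+\gep)t-\gep^2t^2$. For small $\gep>0$ we have $\psi'>0$ on the range that concerns us, and the maximum of $u-\psi(d(y,\cdot))$ over $\overline V$ exceeds its maximum over $\partial V$. Let
$$d_k(x)=\min_z\{d(x,z)+k|z-y|^2\}.$$
As $k\to\infty$ the minimizers $z$ tend to $y$ and $d_k\to d(y,\cdot)$, uniformly on $\overline V$. So for large $k$ the function $u-\psi(d_k)$ has a maximum point $\bar x\in V$ whose minimizer $z$ satisfies $\ell=d(\bar x,z)>0$.

Let $x_t$, $0\le t\le\ell$, be a minimizing trajectory from $\bar x$ to $z$, with control $a_t$. It solves a problem with free final time and free endpoint. The Pontryagin principle therefore holds in normal form. It gives an adjoint arc $p_t$ with $p_\ell=2k(z-y)$, $|p_t\sigma(x_t)|=1$ and $a_t=-p_t\sigma(x_t)$. Thus $(x_t,p_t)$ solves a smooth Hamiltonian system, and it extends to small $t<0$ with $|a_t|=1$.

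Let $E_s(x)$ be the position at time $\ell$ of the trajectory with control $a$ that is at $x$ at time $s$. The smooth function $G(s,x)=\ell-s+k|E_s(x)-y|^2$ satisfies
$$G(s,x)\ge d_k(x),\qquad G(s,x_s)=d_k(\bar x)-s,\qquad \nabla_xG(0,\bar x)=p_0 .$$
The first two properties give $\partial_sG(0,\bar x)=0$. Since $p_0\cdot\dot x_0=-1$, we have $\dot x_0\neq0$, and near $\bar x$ there is a smooth function $s(x)$ with $s(x_t)=t$. Put $\Phi(x)=G(s(x),x)$. Then $X\Phi(\bar x)=-a_0$ and $\Phi(x_t)=d_k(\bar x)-t$. Differentiating twice and using $\dot a_0\cdot a_0=0$, we get $\Delta_\infty\Phi(\bar x)=0$. Now $u-\psi(\Phi)$ has a local maximum at $\bar x$, while $\Delta_\infty\psi(\Phi)=(\psi')^2\psi''<0$ there. This is a contradiction.
\end{proof}

If $u$ is a subsolution near $B_R(x)$, the lemma applied in $\{0<d(x,\cdot)<R\}$ gives
\begin{equation}\label{slope}
u(y)\le u(x)+\frac{u^R(x)-u(x)}R\,d(x,y),\qquad y\in B_R(x).
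\end{equation}
Hence subsolutions are locally $d$-Lipschitz, and they are constant near any local maximum point. Taking $R=2\rho$ we also obtain
\begin{equation}\label{mid}
2u^\rho\le u+u^{2\rho}.
\end{equation}

The next lemma allows an error in (\ref{mid}). It combines the finite differences of Armstrong and Smart \cite{as} with the patching of flat regions used in \cite{cgw,pssw}. A perturbation estimate of the same kind is in \cite{bcr}. We put $V_\rho=\{x:d(x,\R^n\setminus V)>\rho\}$.

\begin{lem}\label{stab}
Let $V$ be open and bounded and $f,g\in C(\overline V)$. Let $N\ge1$ bound both $|g|$ and $d(\cdot,\R^n\setminus V)$, and let $0<\rho<1/(12N)$. If
$$2f^\rho\le f+f^{2\rho}+\rho^5,\qquad 2g_\rho\ge g+g_{2\rho}\qquad\hbox{in }V_{2\rho},$$
then
$$\sup_{V_\rho}(f^\rho-g_\rho)\le\sup_{V_\rho\setminus V_{2\rho}}(f^\rho-g_\rho)+12N^2\rho .$$
\end{lem}
\begin{proof}
For a function $h$ on $V_\rho$ and $x\in V_{2\rho}$ write
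$$s^+h(x)=\sup_{B_\rho(x)}h-h(x),\qquad s^-h(x)=h(x)-\inf_{B_\rho(x)}h .$$
Let $F=f^\rho$ and $G=g_\rho$. We have $\sup_{B_\rho(x)}F=f^{2\rho}(x)$ and $\inf_{B_\rho(x)}F\ge f(x)$, and symmetric relations for $G$. Therefore
$$s^-F\le s^+F+\rho^5,\qquad s^+G\le s^-G\qquad\hbox{in }V_{2\rho}.$$

We first modify $G$ on the set $P=\{x\in V_{2\rho}:s^-G(x)<\rho^2\}$. Define $\tilde G(x)=\inf\{G(y_k)+k\rho^2\}$. The infimum is over chains $x=y_0,\dots,y_k$ with steps of length at most $\rho$, such that $y_0,\dots,y_{k-1}\in P$ and $y_k\notin P$. Thus $\tilde G=G$ outside $P$. Each step of a chain changes $G$ by less than $\rho^2$, and by moving towards $\partial V$ we find a chain with $k\le N/\rho$. Hence $G\le\tilde G\le G+2N\rho$. We claim that
\begin{equation}\label{patch}
s^+\tilde G\le\max\{\rho^2,s^-G\}\le s^-\tilde G\qquad\hbox{in }V_{2\rho}.
\end{equation}
Let $y\in B_\rho(x)$. If $y\in P$, then $\tilde G(y)\le\tilde G(x)+\rho^2$. If $y\notin P$, then $\tilde G(y)=G(y)\le\tilde G(x)+s^-G(x)$. This proves the first inequality. If $x\in P$, then $s^-\tilde G(x)=\rho^2$ by the definition of $\tilde G$. If $x\notin P$, let $y$ minimize $G$ on $B_\rho(x)$. Then $G(x)-G(y)\ge\rho^2$, so $y\notin P$, and $s^-\tilde G(x)\ge s^-G(x)\ge\rho^2$. This proves the second inequality.

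Now let $\hat G=\psi(\tilde G)$ with $\psi(t)=t-\rho t^2$, which is increasing for $t\le6N$. Then $|\hat G-G|\le6N^2\rho$. For $x\in V_{2\rho}$ put $t=\tilde G(x)$ and $s=s^-\tilde G(x)$. By (\ref{patch}),
$$s^-\hat G(x)-s^+\hat G(x)\ge2\psi(t)-\psi(t-s)-\psi(t+s)=2\rho s^2\ge2\rho^5 .$$
Let $\mu=\sup_{V_\rho}(F-\hat G)$. With suprema and infima taken over $B_\rho(x)$,
$$2F(x)\le\sup F+\inf F+\rho^5\le\sup\hat G+\inf\hat G+2\mu+\rho^5\le2\hat G(x)+2\mu-\rho^5 .$$
So $\mu$ is also the supremum over $V_\rho\setminus V_{2\rho}$, and the statement follows.
\end{proof}

Letting $\rho\to0$ and using (\ref{mid}) we obtain the comparison principle.

\begin{cor}\label{comp}
If $u,v\in C(\overline V)$ are a subsolution and a supersolution in a bounded open set $V$, then $\max_{\overline V}(u-v)=\max_{\partial V}(u-v)$.
\end{cor}

We construct solutions by the midrange scheme of \cite{lg,pssw}, to which we add two obstacles.

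\begin{lem}\label{obst}
Let $g_-\le g_+$ be $d$-Lipschitz on $\R^n$. There is a $d$-Lipschitz function $u$, with $g_-\le u\le g_+$, that is a subsolution in $\{u>g_-\}$ and a supersolution in $\{u<g_+\}$. Moreover, for every bijective isometry $\Theta$ of $d$,
\begin{equation}\label{equiv}
\sup|u\circ\Theta-u|\le\max_\pm\,\sup|g_\pm\circ\Theta-g_\pm| .
\end{equation}
\end{lem}
\begin{proof}
The map $f\mapsto\min\{g_+,\max\{g_-,(f^\rho+f_\rho)/2\}\}$ is monotone. It preserves (\ref{equiv}) and any common $d$-Lipschitz constant of $g_\pm$. Its iterates starting from $g_-$ increase, and converge locally uniformly to a fixed point $u^{(\rho)}$. Let $u$ be a locally uniform limit of $u^{(\rho)}$ along a sequence $\rho\to0$. We check the subsolution property; the other one is symmetric.

Let $u-\varphi$ have a strict local maximum at $\bar x$, where $u(\bar x)>g_-(\bar x)$. We may assume $X\varphi(\bar x)\ne0$. Take maximum points $x\to\bar x$ of $u^{(\rho)}-\varphi$ in a fixed neighborhood of $\bar x$. The lower obstacle is inactive there, so $2\varphi(x)\le\varphi^\rho(x)+\varphi_\rho(x)$. If $\dot y_t=\rho\,\sigma(y_t)a_t$, $y_0=x$ and $|a_t|\le1$, then
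$$\varphi(y_1)=\varphi(x)+\rho\,X\varphi(x)\cdot\int_0^1a_t\,dt+\rho^2\sum_{i,j}X_iX_j\varphi(x)\int_0^1\!\!\int_0^ta^i_sa^j_t\,ds\,dt+o(\rho^2).$$
Choose $a$ so that $\varphi(y_1)=\varphi^\rho(x)$, and use the control $-a$ to bound $\varphi_\rho(x)$ from above. We find that the coefficient of $\rho^2$ is at least $-o(1)$. By maximality $\int_0^1a_t\,dt$ tends to the unit vector $e=X\varphi(\bar x)/|X\varphi(\bar x)|$, hence $a\to e$ in $L^2$. In the limit $\Delta_\infty\varphi(\bar x)\ge0$.
\end{proof}

\begin{cor}\label{exist}
Let $D$ be open and bounded, and let $g:\partial D\to\R$ be $d$-Lipschitz with constant $L$. There is a unique solution $U\in C(\overline D)$ with $U=g$ on $\partial D$, and
\begin{equation}\label{bar}
|U(x)-g(y)|\le L\,d(x,y),\qquad x\in\overline D,\ y\in\partial D .
\end{equation}
\end{cor}
\begin{proof}
Let $U$ be given by Lemma \ref{obst}, where $g_-$ and $g_+$ are the smallest and largest extensions of $g$ with $d$-Lipschitz constant $L+1$. For $y\in\partial D$, the function $U$ is a subsolution in $D\cap\{U>g(y)+Ld(y,\cdot)\}$. By Lemma \ref{cones} this set is empty. With the symmetric argument we get (\ref{bar}). Hence $g_-<U<g_+$ in $D$, and $U$ is a solution there. Uniqueness follows from Corollary \ref{comp}.
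\end{proof}

In particular every pair $(\T,\Omega)$ has a unique potential $U$. If $\Omega\setminus\T$ is connected, then $0<U<1$ there.

\section{Continuity of the horizontal gradient and monotonicity of the Hamiltonian}

\begin{defin}
A locally $d$-Lipschitz function $u$ belongs to $C^{1,\alpha}_X(V)$ if there is a map $Xu:V\to\R^m$, locally $\alpha$-H\"older continuous with respect to $d$, such that $\frac d{dt}u(x_t)=Xu(x_t)\cdot a_t$ almost everywhere along every trajectory of (\ref{sys}) in $V$.
\end{defin}

We use the following Euclidean estimate. It is trivial for $m=1$, it is due to Evans and Savin \cite{esa} for $m=2$, and it is the main theorem of \cite{oa} for $m\ge3$.

\begin{thm}\label{eucl}
For each $m$ there are $\alpha_m\in(0,1]$ and $C_m$ with the following property. Every bounded viscosity solution $w$ of $D^2w\,\nabla w\cdot\nabla w=0$ in the unit ball of $\R^m$ is $C^1$ in the ball of radius $1/2$, and there the $\alpha_m$-H\"older seminorm of $\nabla w$ is at most $C_m\,{\rm osc}\,w$.
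\end{thm}

\begin{thm}\label{crit}
Let $u$ be a solution of (AE) in an open set $V$. If $u\in C^{0,\gamma}_{loc}(V)$ for some $\gamma\in(1/2,1]$, then $u\in C^{1,\alpha}_X(V)$ with $\alpha=\alpha_m(2\gamma-1)/(2\gamma+9)$.
\end{thm}
\begin{proof}
All constants are uniform for $x_o$ in a compact subset of $V$, and $r>0$ is small. Let $L$ be a local $d$-Lipschitz constant of $u$. A trajectory starting at a point $x$ with $|x-x_o|=O(r)$ satisfies
\begin{equation}\label{frozen}
x_t=x+\sigma(x_o)\int_0^ta_s\,ds+O(r^2),\qquad 0\le t\le2r .
\end{equation}
On the closed unit ball of $\R^m$ define
$$f(\xi)=\frac{u(x_o+r\sigma(x_o)\xi)-u(x_o)}r .$$
For functions of $\xi$, the symbols $f^s,f_s$ refer to Euclidean balls. Let $x=x_o+r\sigma(x_o)\xi$ and $|\xi|+s\le1$. By (\ref{frozen}), the sets $B_{rs}(x)$ and $\{x+r\sigma(x_o)\eta:|\eta|\le s\}$ are at Euclidean Hausdorff distance $O(r^2)$. Thus
$$f^s(\xi)=\frac{u^{rs}(x)-u(x_o)}r+O(r^{2\gamma-1}),$$
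and similarly for $f_s$. Define $\rho$ by $\rho^5=C_1r^{2\gamma-1}$, with $C_1$ large. By (\ref{mid}), for $|\xi|<1-2\rho$,
$$2f^\rho\le f+f^{2\rho}+\rho^5,\qquad 2f_\rho\ge f+f_{2\rho}-\rho^5 .$$
Also by (\ref{frozen}), $|f(\xi)-f(\eta)|\le L|\xi-\eta|+\rho^5$. Hence the $L$-Lipschitz function $\tilde f(\xi)=\min_\eta\{f(\eta)+L|\xi-\eta|\}$ is within $\rho^5$ of $f$.

We now apply Section 2 to the Euclidean distance of $\R^m$. Let $w$ be the infinity harmonic function in the unit ball with boundary values $\tilde f$. By (\ref{bar}), $f^\rho-w_\rho$ and $w^\rho-f_\rho$ are $O(\rho)$ for $1-2\rho\le|\xi|<1-\rho$. Lemma \ref{stab}, applied to $f,w$ and to $-f,-w$, gives $|f-w|\le C\rho$ for $|\xi|\le1/2$. By Theorem \ref{eucl},
$$|f(\xi)-\nabla w(0)\cdot\xi|\le C\rho^{(1+\alpha_m)/2},\qquad|\xi|\le\rho^{1/2}.$$
Put $s=r\rho^{1/2}$, so that $\rho^{\alpha_m/2}$ is a constant multiple of $s^\alpha$. We have found, for every small $s$, a vector $P_s$ such that
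$$|u(x_o+\sigma(x_o)\xi)-u(x_o)-P_s\cdot\xi|\le Cs^{1+\alpha},\qquad|\xi|\le s .$$
It follows that $|P_s-P_{s'}|\le Cs^\alpha$ for $s/2\le s'\le s$. So $P_s$ has a limit $P(x_o)$, and $|P_s-P(x_o)|\le Cs^\alpha$. Since $1+\alpha\le2\gamma$, (\ref{frozen}) shows that every trajectory starting at $x_o$ satisfies
\begin{equation}\label{taylor}
\Big|u(x_t)-u(x_o)-P(x_o)\cdot\int_0^ta_s\,ds\Big|\le Ct^{1+\alpha}.
\end{equation}
This gives the chain rule, with $Xu=P$, at the Lebesgue points of any control.

Finally let $d(x,y)=t$. Go from $x$ to $y$ in time $t$, then use a constant unit control $e$ for a further time $t$. Apply (\ref{taylor}) to each of the two arcs and to their union. We get $t\,|(P(x)-P(y))\cdot e|\le Ct^{1+\alpha}$, which is the H\"older estimate.
\end{proof}

Once $XU$ is continuous, the increasing slope construction (see \cite{cr} for the Euclidean case) gives the monotonicity of the Hamiltonian.

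\begin{prop}\label{mono}
Let $D$ be open and bounded, and let $U\in C(\overline D)\cap C^{1,\alpha}_X(D)$ be a supersolution. From every $x_o\in D\setminus\HH$ there is a trajectory of (\ref{loop}) that reaches $\partial D$ at a finite time $\bar t$. On $[0,\bar t)$ the function $|XU(x_t)|$ is nondecreasing, and $U(x_t)\le U(x_o)-t\,|XU(x_o)|$.
\end{prop}
\begin{proof}
Put $y_0=x_o$. As long as $B_\rho(y_j)\subset D$, let $y_{j+1}$ minimize $U$ on this ball and let $s_j=(U(y_j)-U(y_{j+1}))/\rho$. By (\ref{slope}), $U\ge U(y_j)-s_jd(y_j,\cdot)$ on the ball. Hence $|XU(y_j)|\le s_j$. If $s_j>0$, we also get $d(y_j,y_{j+1})=\rho$. In that case a minimizing trajectory $z_t$ from $y_j$ to $y_{j+1}$ satisfies $U(z_t)-U(y_{j+1})\ge s_j(\rho-t)$. By induction,
\begin{equation}\label{chain}
0<|XU(y_j)|\le s_j\le|XU(y_{j+1})| .
\end{equation}
The concatenation of these arcs comes within distance $\rho$ of $\partial D$ in time at most ${\rm osc}\,U/|XU(x_o)|$. Along a sequence $\rho\to0$ it converges uniformly to a trajectory $x_t$, which first meets $\partial D$ at some time $\bar t$. By (\ref{chain}) and the continuity of $XU$, the function $|XU(x_t)|$ is nondecreasing on $[0,\bar t)$, and $U(x_t)=U(x_o)-\int_0^t|XU(x_s)|\,ds$. The chain rule then forces $a_t=-XU(x_t)/|XU(x_t)|$.
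\end{proof}

\section{Potentials as Lyapunov functions}

We now introduce the symmetry assumption.
\begin{itemize}
\item[(H1)] There are smooth complete vector fields $Z_1,\dots,Z_k$ that commute with every $X_i$, such that $X_1,\dots,X_m,Z_1,\dots,Z_k$ span $\R^n$ at each point.
\end{itemize}
If the $X_i$ are left invariant for a Lie group law on $\R^n$, then (H1) holds with a right invariant frame. It also holds for every system of the form $\dot x_h=a$, $\dot x_v=M(x_h)a$, with the translations in $x_v$. The flows of the $Z_j$ are isometries of $d$ and map solutions of (AE) to solutions. We can therefore use the classical translation argument of Hilbert and Haar.

\begin{prop}\label{prop}
Assume (H1). Let $D$ be open and bounded, and let $U\in C(\overline D)$ be a solution. Suppose that for some $\gamma\in(1/2,1]$
\begin{equation}\label{bhold}
|U(x)-U(y)|\le C|x-y|^\gamma,\qquad x\in\overline D,\ y\in\partial D .
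\end{equation}
Then $U\in C^{0,\gamma}_{loc}(D)\cap C^{1,\alpha}_X(D)$, with $\alpha$ as in Theorem \ref{crit}.
\end{prop}
\begin{proof}
Let $\Theta=e^{tZ_j}$ with $|t|\le1$. If $x$ is a boundary point of $D\cap\Theta^{-1}D$, then $x$ or $\Theta x$ lies on $\partial D$. So (\ref{bhold}) and Corollary \ref{comp} give $|U\circ\Theta-U|\le C|t|^\gamma$ in $D\cap\Theta^{-1}D$. Along the flows of the $X_i$, the function $U$ is locally Lipschitz. Given a point of $D$, choose $Y_1,\dots,Y_n$ among the $X_i,Z_j$ that are independent there. By the inverse function theorem, any two nearby points satisfy $y=e^{t_nY_n}\cdots e^{t_1Y_1}x$ with $|t_i|\le C|x-y|$. Hence $U\in C^{0,\gamma}_{loc}(D)$, and Theorem \ref{crit} applies.
\end{proof}

It remains to prove (\ref{bhold}). Let $D=\{\phi>0\}$ be bounded, with $\phi\in C^2(\R^n)$ and $\nabla\phi\ne0$ on $\{\phi=0\}=\partial D$. Let $\Sigma=\{x\in\partial D:X\phi(x)=0\}$ be the characteristic set. Our second order condition is the following.
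\begin{itemize}
\item[(H2)] At each point of $\Sigma$, the matrix $S=(X_iX_j\phi)_{i,j}$ either is not symmetric or has a negative eigenvalue.
\end{itemize}

\begin{rem}\label{two}
Suppose that the system has step at most two at the points of $\Sigma$, that is, the $X_i$ and the $[X_i,X_j]$ span $\R^n$ there. Then at each such point some $[X_i,X_j]\phi$ is nonzero, so $S$ is not symmetric and (H2) holds. In any step, (H2) holds under the Petrov condition $\Sigma=\emptyset$.
\end{rem}

Let $\tau(x)=d(x,\R^n\setminus D)$ be the minimum exit time. The next two results do not use (H1).

\begin{lem}\label{short}
Assume (H2). There is $\kappa\in(0,1)$ with the following property. If $x\in\overline D$, $0<r\le\kappa$, $\phi(x)\le\kappa r^2$ and $|X\phi(x)|\le\kappa r$, then $\tau\le(1-\kappa)r$ on $B_r(x)$.
\end{lem}
\begin{proof}
Otherwise there are $r_j\to0$, $x^j\in\overline D$ and $y^j\in B_{r_j}(x^j)$ such that
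$$\phi(x^j)=o(r_j^2),\qquad X\phi(x^j)=o(r_j),\qquad\liminf\tau(y^j)/r_j\ge1 .$$
We may assume that $x^j$ converges to a point of $\Sigma$. Let $S$ be the matrix in (H2) at that point. For a path $\omega$ in $\R^m$ put $Q(\omega)=\int\omega\cdot S\dot\omega\,dt$. If $\omega(0)=0$, the solution of $\dot x_t=r_j\sigma(x_t)\dot\omega(t)$ starting at $x^j$ satisfies $X_l\phi(x_t)=r_j\sum_iS_{il}\omega_i(t)+o(r_j)$. At its endpoint, therefore,
\begin{equation}\label{quad}
\phi=r_j^2\,Q(\omega)+o(r_j^2),
\end{equation}
uniformly for paths of bounded length. The point $y^j$ is the endpoint for a $1$-Lipschitz path $\xi_j$ on $[0,1]$ with $\xi_j(0)=0$. Along a subsequence $\xi_j\to\xi$ uniformly and weakly in $H^1$, so that $Q(\xi_j)\to Q(\xi)$.

We claim that there is $\zeta\in H^1(0,1;\R^m)$ such that
\begin{equation}\label{zeta}
\zeta(1)=\xi(1),\qquad\int_0^1|\dot\zeta|\,dt<1,\qquad Q(\zeta)>Q(\xi).
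\end{equation}
Let $E=\{\eta\in H^1:\eta(1)=0\}$. For $\eta\in E$, integration by parts gives
$$Q(\xi+\eta)-Q(\xi)=\ell(\eta)+Q(\eta),\qquad\ell(\eta)=\int_0^1\eta\cdot(S-{}^tS)\dot\xi\,dt .$$

Suppose first that $\ell(\eta)>0$ for some $\eta\in E$. Take $\zeta(t)=\xi(\max\{t,\gep\})+\gep^{3/2}\eta(t)$. Its length is at most $1-\gep+O(\gep^{3/2})$. The path $\zeta-\xi\in E$ has length $O(\gep)$, so $Q(\zeta-\xi)=O(\gep^2)$. Moreover $\ell(\zeta-\xi)=\gep^{3/2}\ell(\eta)+O(\gep^2)$. Thus (\ref{zeta}) holds for small $\gep$.

Suppose now that $\ell=0$. The set $\{\eta\in E:Q(\eta)>0\}$ is open and invariant under $\eta\mapsto-\eta$. It is nonempty by (H2). Indeed it contains $(1-t)e$ if $e\cdot Se<0$, and it contains a suitably oriented loop in the $(i,l)$ plane if $S_{il}\ne S_{li}$. If $\xi\not\equiv0$, the functional $\eta\mapsto\int\dot\xi\cdot\dot\eta$ is nonzero on $E$. We can then choose $\eta$ with $Q(\eta)>0$ and $\int\dot\xi\cdot\dot\eta<0$. If $\xi\equiv0$, we choose any $\eta$ with $Q(\eta)>0$. In both cases $\zeta=\xi+\gep\eta$ satisfies $\int|\dot\zeta|^2<1$ for small $\gep$, and (\ref{zeta}) follows.

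Now follow $\xi_j$, and then run through $\zeta+\xi_j(1)-\xi(1)$ backwards. By (\ref{quad}), at the endpoint $\phi/r_j^2\to Q(\xi)-Q(\zeta)<0$. Hence $\tau(y^j)\le r_j\int|\dot\zeta|$ for large $j$, a contradiction.
\end{proof}

\begin{prop}\label{bdry}
Assume (H2). Let $g:\partial D\to\R$ be Lipschitz, and constant near each point of $\Sigma$. Then the solution $U$ with boundary values $g$ satisfies (\ref{bhold}) for some $\gamma\in(1/2,1]$.
\end{prop}
\begin{proof}
For $x\in D$ put
$$\delta=\phi(x),\qquad\theta=|X\phi(x)|,\qquad r_0=\max\{\sqrt{\delta/\kappa},\ \theta/\kappa\}.$$
Since $\delta\le C|x-y|$ for every $y\in\partial D$, we may assume that $\delta$ is small. We first show that
\begin{equation}\label{tau}
\tau(x)\le\min\{r_0,\ C\delta/r_0\}.
\end{equation}
Let $\Lambda\ge1$ bound the norm of $(X_iX_j\phi)$ on $\overline D$. With the constant control $-X\phi(x)/\theta$ we have $\phi(x_t)\le\delta-\theta t+\Lambda t^2/2$ until the exit from $D$. If $\theta^2\ge4\Lambda\delta$, this gives $\tau(x)\le2\delta/\theta$, while $r_0=\theta/\kappa$. If $\theta^2<4\Lambda\delta$, then $r_0\le C\sqrt\delta$, and Lemma \ref{short} gives $\tau(x)\le r_0$. In both cases (\ref{tau}) follows. Let $\bar y\in\partial D$ satisfy $d(x,\bar y)=\tau(x)$.

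By compactness there are constants $0<2c_0\le r_1\le\kappa$ such that, whenever $r_0<c_0$, we have $g=g(\bar y)$ on $\partial D\cap B_{r_1}(x)$. If $r_0\ge c_0$, then (\ref{bar}) and (\ref{tau}) give $|U(x)-g(\bar y)|+|x-\bar y|\le C\delta$. Since $g$ is Lipschitz, (\ref{bhold}) then holds at $x$ with exponent $1$.

Suppose that $r_0<c_0$, and define
$$M(r)=\max_{\overline D\cap B_r(x)}|U-g(\bar y)| .$$
Let $y\in\partial D$ with $B_R(y)\subset B_r(x)$ and $r\le r_1$. Lemma \ref{cones}, applied in $D\cap\{d(y,\cdot)<R\}$, gives
\begin{equation}\label{bcone}
|U-g(\bar y)|\le\frac{M(r)}R\,d(y,\cdot)\qquad\hbox{in }\overline D\cap B_R(y).
\end{equation}
Fix $K\ge1$ large and then $\beta\in(0,1]$ small, so that $(1-\kappa)/K\le(K+2)^{-1-\beta}$. Let $r_0\le r\le r_1/(K+2)$. By Lemma \ref{short}, each point of $\overline D\cap B_r(x)$ is within distance $(1-\kappa)r$ of some $y\in\partial D$. Since $B_{Kr}(y)\subset B_{(K+2)r}(x)$, (\ref{bcone}) yields
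$$M(r)\le\frac{1-\kappa}K\,M((K+2)r)\le(K+2)^{-1-\beta}M((K+2)r).$$
By iteration, $M(r)\le Cr^{1+\beta}$ for $r_0\le r\le r_1$. Finally we use (\ref{bcone}) with $y=\bar y$ and $R=r_0$, then (\ref{tau}) and $r_0\ge\sqrt\delta$:
$$|U(x)-g(\bar y)|\le\frac{M(2r_0)}{r_0}\,\tau(x)\le C\delta\,r_0^{\beta-1}\le C\delta^{(1+\beta)/2}.$$
This proves (\ref{bhold}) with $\gamma=(1+\beta)/2$ for $y\in\partial D\cap B_{r_1}(x)$. For the other boundary points, $|x-y|$ is bounded below.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Assume (H1), and let $D$ be a bounded open set with $C^2$ boundary satisfying (H2).
\begin{itemize}
\item[(i)] Let $g:\partial D\to\R$ be Lipschitz, and constant near each characteristic point. Then the solution of (AE) with boundary values $g$ belongs to $C^{0,\gamma}_{loc}(D)\cap C^{1,\alpha}_X(D)$ for some $\gamma>1/2$ and $\alpha>0$.
\item[(ii)] Let $D=\Omega\setminus\T$, and let $U$ be the potential of $(\T,\Omega)$. Then $\HH$ is closed in $D$ and the feedback $-XU/|XU|$ is continuous on $D\setminus\HH$. From every $x_o\in D\setminus\HH$ there is a trajectory of (\ref{loop}) along which $|XU|$ is nondecreasing, and which reaches $\T$ in time at most $U(x_o)/|XU(x_o)|$.
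\end{itemize}
\end{thm}
\begin{proof}
Part (i) follows from Propositions \ref{bdry} and \ref{prop}. It applies to the potential, whose boundary data are locally constant. The trajectory in Proposition \ref{mono} ends at a boundary point where
$$0\le U\le U(x_o)-\bar t\,|XU(x_o)|<1 .$$
That point is therefore in $\T$, and the bound on $\bar t$ follows.
\end{proof}

Without (H2) the conclusion may fail, as we show in Section 5. It can always be restored by a small perturbation.

\begin{thm}\label{dense}
Assume (H1). Let $u$ be a solution of (AE) in a neighborhood of $\overline V$, where $V$ is open and bounded. For every $\gep>0$ there is a locally Lipschitz solution $\tilde u\in C^{1,\alpha}_X(V)$, with $\alpha=\alpha_m/11$, such that $|\tilde u-u|\le\gep$ in $V$.
\end{thm}
\begin{proof}
Choose a bounded open set $W\supset\overline V$ such that $u$ is a solution near $\overline W$. Take $g\in C_c^\infty(\R^n)$ with $|g-u|\le\gep$ on $\overline W$, and a nonnegative $\chi\in C_c^\infty(W)$ with $\chi=3\gep$ on $V$. Let $\tilde u$ be given by Lemma \ref{obst} with $g_\pm=g\pm\chi$.

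On $\partial W$ we have $\tilde u=g\le u+\gep$. In $W\cap\{\tilde u>u+\gep\}$ we have $\tilde u>g_-$, so $\tilde u$ is a subsolution there. By Corollary \ref{comp} this set is empty. In the same way $\tilde u\ge u-\gep$ in $W$. Thus $|\tilde u-g|\le2\gep<\chi$ in $V$, and $\tilde u$ is a solution in $V$.

By (\ref{equiv}), $|\tilde u\circ e^{tZ_j}-\tilde u|\le C|t|$. As in Proposition \ref{prop}, it follows that $\tilde u$ is locally Lipschitz. Theorem \ref{crit} applies with $\gamma=1$.
\end{proof}

\begin{cor}
Assume (H1). Let $\T$ be a nonempty compact subset of a bounded open set $\Omega$, with $\Omega\setminus\T$ connected. Let $N$ be a neighborhood of $\T$ and $K\subset\Omega$ a compact set. Then there is a pair $(\T',\Omega')$, with $\T\subset\T'\subset N$ and $K\subset\Omega'\subset\Omega$, whose potential belongs to $C^{1,\alpha}_X(\Omega'\setminus\T')$ and has the properties in Theorem \ref{main}(ii).
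\end{cor}
\begin{proof}
Extend the potential $U$ of $(\T,\Omega)$ by $0$ on $\T$ and by $1$ outside $\Omega$. Apply Theorem \ref{dense} in $V=\{\gep<U<1-\gep\}$, and put
$$\T'=\{U\le2\gep\}\cup\{x\in V:\tilde u\le3\gep\},\qquad\Omega'=\{U<1-4\gep\}\cup\{x\in V:\tilde u<1-3\gep\}.$$
The set $\T'\subset\{U\le4\gep\}$ is compact and $\Omega'$ is open. Since $0<U<1$ in $\Omega\setminus\T$, the required inclusions hold for small $\gep$. The closure of $\Omega'\setminus\T'$ lies in $V$, and the potential of the new pair is $(\tilde u-3\gep)/(1-6\gep)$. We conclude by Proposition \ref{mono}.
\end{proof}

\section{Some examples of regular and singular potentials}

\subsection{Carnot groups of step two and Grushin vector fields.}

Write $x=(x_h,x_v)$. A Carnot group of step two is described by the fields
\begin{equation}\label{carnot}
X_i=\partial_{x_{h,i}}+\sum_{l=1}^k(B^lx_h)_i\,\partial_{x_{v,l}},\qquad i=1,\dots,m,
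\end{equation}
where $B^1,\dots,B^k$ are linearly independent skew symmetric matrices. The first example of \cite{so1} is the case of a single orthogonal matrix. Here the matrices and their linear combinations may be singular. The second example of \cite{so1} consists of the Grushin fields $\partial_{x_{h,i}}$ and $x_{h,i}\partial_{x_v}$. All these systems satisfy (H1), and the dilations $\delta_\lambda x=(\lambda x_h,\lambda^2x_v)$ preserve the solutions of (AE). We call $(\T,\Omega)$ \emph{strictly starshaped} if $\Omega\setminus\T$ is connected, and $\T\subset{\rm int}\,\delta_\lambda\T$ and $\overline\Omega\subset\delta_\lambda\Omega$ for all $\lambda>1$. Two concentric Euclidean balls centered at the origin are an example.

\begin{prop}
Consider one of these systems, and let $D=\Omega\setminus\T$ have a $C^2$ boundary. Then the conclusions of Theorem \ref{main} hold. If $(\T,\Omega)$ is also strictly starshaped, then $D\setminus\HH$ is open and dense in $D$.
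\end{prop}
\begin{proof}
The first statement follows from Remark \ref{two}. For the second, let $\lambda>1$ and let $x$ be a boundary point of $D\cap\delta_\lambda^{-1}D$. Either $x\in\partial\T$ and $\delta_\lambda x\notin\T$, or $x\in\Omega$ and $\delta_\lambda x\in\partial\Omega$. In both cases $U(\delta_\lambda x)>U(x)$. By Corollary \ref{comp}, the strict inequality holds in all of $D\cap\delta_\lambda^{-1}D$. So $U$ is not constant on any nonempty open set, whereas it is locally constant in the interior of $\HH$.
\end{proof}

In a ball we can also allow data that are not constant near the characteristic points.

\begin{prop}
For the fields (\ref{carnot}), the solution of (AE) in a Euclidean ball $D$ with $C^2$ boundary data belongs to $C^{1,\alpha}_X(D)$, with $\alpha=\alpha_m/11$.
\end{prop}
\begin{proof}
If $\ell$ is affine, then $(X_iX_j\ell)$ is skew symmetric, so $\ell$ solves (AE). For $y\in\partial D$, the function $|x-y|^2$ agrees on $\partial D$ with an affine function of $x$. Hence the data lie between two affine functions that coincide at $y$ and have uniformly bounded gradients. Corollary \ref{comp} gives (\ref{bhold}) with $\gamma=1$, and Proposition \ref{prop} applies.
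\end{proof}

\subsection{Martinet vector fields.}

In $\R^3$ let $X_1=\partial_x+y^2\partial_z$ and $X_2=\partial_y$. This system has step three on the plane $y=0$, and it satisfies (H1) with $Z_1=\partial_z$. The function $u$ in the next proof is built from the geodesics that project onto Euler's soliton. For their counterparts in the Engel group see \cite{ars}.

\begin{prop}
For the Martinet system there is a pair $(\T,\Omega)$ with $C^\infty$ boundaries whose potential does not have a continuous horizontal gradient in $\Omega\setminus\T$.
\end{prop}
\begin{proof}
Let $v(y,z)$ be the real root of $v^3+3y^2v+6z=0$, and put $u=x+v$. This function is continuous, and it is smooth off the $x$ axis, where
\begin{equation}\label{mart}
Xu=\frac{(v^2-y^2,\,-2yv)}{v^2+y^2},\qquad|Xu|=1 .
\end{equation}
Along any trajectory, $\dot z=0$ almost everywhere on $\{y=0\}$. So almost every vertical translate of the trajectory misses the axis. It follows that $u$ is $d$-Lipschitz with constant $1$. Along the flow of $\sigma Xu$ we have
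$$\dot u=1,\qquad\dot v=\frac{2y^2}{v^2+y^2},\qquad\dot y=-\frac{2yv}{v^2+y^2},$$
so $v^2+y^2$ is constant. Hence a flow line that starts near the axis, but not on it, exists and stays near the axis for all times.

The level sets of $u$ are the smooth graphs $6z=(x-c)^3+3y^2(x-c)$. Choose compact sets $\T\subset\{u\le0\}$ and $\mathcal K\subset\{u\ge1\}$ with $C^\infty$ boundaries. We require that they agree with $\{u\le0\}$ near $(0,0,0)$ and with $\{u\ge1\}$ near $(1,0,0)$, respectively. Let $\Omega$ be a large open Euclidean ball with $\mathcal K$ removed. Then $d(\T,\partial\Omega)\ge1$, and by (\ref{bar}) the potential satisfies
$$1-d(\cdot,\mathcal K)\le U\le d(\cdot,\T).$$
Let $p$ be close to $(1/2,0,0)$ and off the axis. The flow line through $p$ meets $\T$ at time $-u(p)$ and $\mathcal K$ at time $1-u(p)$. Hence $U(p)=u(p)$. By (\ref{mart}), near $(1/2,0,0)$ we have $XU=(1,0)$ where $y=0$, $z\ne0$, and $XU=(-1,0)$ where $z=0$, $y\ne0$.
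\end{proof}

Near the origin this ring is $\{\phi>0\}$ with $\phi=x^3+3xy^2-6z$. Since $X\phi=(3x^2-3y^2,6xy)$, the origin is a characteristic point with $S=0$. Thus (H2) is the only hypothesis of Theorem \ref{main} that fails.

\end{document}
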